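# Exact graph-theoretic conditions for distributed observability over fixed and periodically switching networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed inference of a linear phenomenon that evolves over a social digraph. The agents exchange measurements, and they average predictions with stochastic weights that include a positive self-weight. Distributed observability is then the observability of a pair $(W\otimes A,D_H)$. Doostmohammadian and Khan stated a graph criterion for this property. We show that it is neither necessary nor sufficient, and we provide: (i) a necessary and sufficient condition for generic distributed observability, checkable in polynomial time, on every directed network that is fixed or switches periodically; (ii) an exact algebraic condition for every given periodic system and almost all periodic weights; (iii) a sharp threshold for time-invariant systems on fixed networks with $s$ source components and weights of period $\tau$. If $s\le\tau$ and distinct eigenvalues of $A$ have distinct $\tau$-th powers, elementary rank tests decide the problem. If $s=\tau+1$, the problem is at least as hard as testing whether a symbolic determinant vanishes. The new ingredient in (i) is a family of disjoint paths from the source components to the agents holding a measurement.

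## I. Introduction

Opinions, prices and reputations evolve through interactions whose pattern is usually better known than their strength. It is therefore natural to ask which inference tasks are feasible given only this pattern, the *social digraph*. When the inference is carried out by agents that each measure a few states, a second digraph enters, namely the network over which they communicate.

Reference [1] formulates this question as the observability of $(W\otimes A,D_H)$. Here $A$ is the system matrix, $W$ is the stochastic matrix that fuses predictions, and $D_H$ collects the measurements available at each agent. Its main result [1, Theorem 5] states that the pair is generically observable if and only if every agent has:

- a direct link from an agent measuring each contraction of the social digraph; and
- for each matched parent strongly connected component (SCC), a direct link from, or a directed path to, an agent measuring it.

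Related work includes the sufficient conditions in [2], and those in [3], [4] for strongly connected networks. Reference [5] gives eigenvector tests for Kronecker products of given matrices. Reference [6] treats the detectability of a different pair, built from a graph Laplacian. To our knowledge, no correct necessary and sufficient graph condition has been available for general directed networks.

This paper makes three contributions. *First*, Theorem 3 gives such a condition, for fixed and for periodically switching networks. Stochastic weights give $W$ the eigenvalue one once for each source component of the network, and these copies must be told apart. This requires disjoint paths, which an accessibility argument does not detect. *Second*, Theorem 1 treats every numerical system, including those with repeated eigenvalues. *Third*, Theorem 2 shows, for time-invariant systems on fixed networks, how the difficulty of the numerical test depends on the number of source components relative to the period of the weights.

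Our proofs build on the following earlier ideas.

- (a) Park and Martins [7, Theorem 5.6] prove that a generic Laplacian of a fixed, strongly connected digraph has simple eigenvalues and eigenvectors without zero entries. They also separate the products of eigenvalues in $W\otimes A$ [7, Lemmas 5.4–5.5]. For fixed, strongly connected networks, Theorem 1 essentially follows from their work. Lemma 3 extends these spectral facts to arbitrary periodic networks by a different argument.
- (b) The relation between generic ranks and disjoint paths is classical [8], [9]. Lemma 1 is a version for absorption probabilities.
- (c) For a scalar state and a fixed network, our question is dual to the structural controllability of compartmental systems [10]. We claim no novelty in that case.
- (d) The simplicity of the nonzero eigenvalues of a structured matrix is known [11], and the cyclic representation of periodic systems is standard [12].

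All results concern observability. We make no claim on the existence of block-diagonal estimator gains, which is a different property.

Section II sets up the problem, and Section III develops the graph-theoretic and spectral tools. Section IV treats a given system, and Section V proves the main theorem. Section VI gives examples, including counterexamples to [1, Theorem 5]. Section VII concludes.

## II. Preliminaries and Problem formulation

### A. System and agents

The state $x_k\in\mathbb R^n$, with coordinates indexed by $\mathcal X$, is monitored by the agents $\mathcal V=\{1,\dots,N\}$:
$$x_{k+1}=A_kx_k,\qquad y^i_k=H_{i,k}x_k .$$
Noise does not affect observability and is omitted. At time $k$, measurements travel over a digraph $\mathcal G_\alpha(k)$ and predictions over a digraph $\mathcal G_\beta(k)$. Let $C_{i,k}$ stack $H_{i,k}$ and all $H_{j,k}$ with $j\to i$ in $\mathcal G_\alpha(k)$. Agent $i$ *holds* a state at time $k$ if the corresponding column of $C_{i,k}$ is structurally nonzero.

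The weights $W_k=[w_{ij}(k)]$ are *admissible* if each row sums to one, $w_{ij}(k)>0$ when $j=i$ or $j\to i$ in $\mathcal G_\beta(k)$, and $w_{ij}(k)=0$ otherwise. Following [1], the network is represented by
$$\xi_{k+1}=(W_k\otimes A_k)\xi_k,\qquad \text{with output } D_k\xi_k,\qquad D_k=\operatorname{blockdiag}[C_{i,k}^\top C_{i,k}]. \tag{1}$$
The output vanishes exactly when $C_{i,k}\xi^i_k=0$ for every agent $i$.

**Definition 1.** The system is *distributedly observable* if, for every initial time, the zero solution is the only solution of (1) with identically zero output.

The digraphs and the zero patterns have period $\tau\ge1$. Unless stated otherwise, so do the numerical values and the weights. For $\tau=1$, Definition 1 is the observability of $(W\otimes A,D_H)$ studied in [1]. We write
$$\Phi_k=A_{k-1}\cdots A_0,\qquad \Phi_0=I,\qquad \bar A=\Phi_\tau,\qquad \bar W=W_{\tau-1}\cdots W_0 .$$

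The free parameters are the off-diagonal weights and the structurally nonzero entries of $A_k$ and $H_{i,k}$. *Almost all* means outside a proper algebraic subset. By the Cayley–Hamilton theorem, Definition 1 holds exactly when $\tau$ Gramians, each over $nN\tau$ steps, are nonsingular. It therefore holds for almost all parameters as soon as it holds for one choice.

### B. Structured systems theory

**Unrolled digraphs**: The digraph $\widehat{\mathcal G}_A$ on $\mathcal X\times\mathbb Z_\tau$ has an arc $(j,k)\to(i,k+1)$ when entry $(i,j)$ of $A_k$ is free. The digraph $\widehat{\mathcal G}_\beta$ on $\mathcal V\times\mathbb Z_\tau$ has this arc when $w_{ij}(k)>0$. For $\tau=1$, these are the social digraph and the agent network with self-loops.

**Components**: A node set is *closed* if no arc leaves it. Every nonempty closed set contains a closed SCC. A closed SCC of $\widehat{\mathcal G}_A$ is a *parent SCC*, and it is *matched* if disjoint cycles cover it. A closed SCC of $\widehat{\mathcal G}_\beta$ is a *sink*, and an SCC that no arc enters is a *source*. The number of sources is $s$. Because of the self-weights, each SCC of $\widehat{\mathcal G}_\beta$ is $K\times\mathbb Z_\tau$, where $K$ is an SCC of the union of the digraphs $\mathcal G_\beta(k)$.

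**Holders**: For a parent SCC $P$, let $\mathcal S_P$ be the set of nodes $(i,k)$ such that agent $i$ holds, at time $k$, some state $j$ with $(j,k)\in P$.

**Linking number**: For a node set $S$ of $\widehat{\mathcal G}_\beta$, let $\ell(S)$ be the largest number of node-disjoint paths that start in distinct sources and end in $S$. Paths of length zero are allowed.

**$S$-rank**: This is the generic rank of a structured matrix. It equals the size of a maximum matching between rows and columns.

We use Menger's theorem: the largest number of disjoint paths between two node sets equals the least size of a node set meeting all such paths. We also use the existence of an integral maximum flow under integral capacities [13].

### C. Problem formulation

We ask two questions.

- (a) For given matrices $A_k,H_{i,k}$, when do admissible weights achieve distributed observability?
- (b) Given only the digraphs and the zero patterns, when is the system generically distributedly observable?

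## III. Generic weights and generic dynamics

### A. Disjoint paths

Consider the random walk on $\widehat{\mathcal G}_\beta$ that steps backward from $(i,k+1)$ to $(j,k)$ with probability $w_{ij}(k)$. It is eventually trapped in a source. Let $\pi_r(p)$ be the probability that the walk started at node $p$ is trapped in source $r$. Then
$$\pi_r(\cdot,k+1)=W_k\,\pi_r(\cdot,k). \tag{2}$$
The function $\pi_r$ equals one on source $r$, and it vanishes at every node that source $r$ cannot reach. Hence, for each $k$, the $s$ vectors $\pi_r(\cdot,k)$ are linearly independent.

Outside the sources, (2) is a linear system. It is nonsingular whenever every node can be reached from a source along arcs of positive weight. Thus $\pi_r(p)$ is a rational function of the weights, and it has no pole at any nonnegative weights with this property, even if some of them are zero. Put $\Pi_S=[\pi_r(p)]_{p\in S,\ r\le s}$.

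**Lemma 1.** For all admissible weights, $\operatorname{rank}\Pi_S\le\ell(S)$. Equality holds for almost all weights.

*Proof.* Add, for each $r$, a terminal $\sigma_r$ with arcs to all nodes of source $r$. By Menger's theorem, some set $Z$ of $\ell(S)$ nodes and terminals meets every path from a terminal to $S$. Let $h=\sum_rc_r\pi_r$ with real $c_r$, and put $h(\sigma_r)=c_r$. For the inequality, it suffices to show that $h=0$ on $Z$ implies $h=0$ on $S$.

Let $Y$ be the set of nodes having a path to $S$ that avoids $Z$, so that $S\subseteq Y\cup Z$. Suppose that $|h|$ has a positive maximum over $Y$, attained at $p$. The in-neighbors of $p$ lie in $Y\cup Z$, and $h(p)$ is an average of their values with positive weights. They therefore all have the value $h(p)$, and so lie in $Y$. Repeating this argument, we reach a source $r$ that meets $Y$ and has $c_r=h(p)\neq0$. Then $\sigma_r\notin Z$, and a path from $\sigma_r$ to $S$ avoids $Z$. This is a contradiction.

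For equality, take $\ell(S)$ disjoint paths, trimmed so that only their first nodes lie in sources. Assign one in-neighbor to every node outside the sources, using its predecessor if it lies on one of the paths. Growing outward from the sources and the paths, we can do this so that following the assignments always leads to a source. Put weight one on the assigned arcs. Then $\Pi_S$ contains an identity matrix of order $\ell(S)$, so the corresponding minor is a nonzero rational function. ∎

A structure of period $\tau$ also has period $m\tau$. The unrolled digraphs for period $m\tau$ project onto those for period $\tau$, and each path has $m$ disjoint lifts.

**Lemma 2.** Let $S'$ be the preimage of $S$ under this projection. Then $\ell(S')$ is the largest number of paths from distinct sources to $S$, in the digraph of period $\tau$, such that no node lies on more than $m$ of them.

*Proof.* Disjoint paths project to walks that use each node at most $m$ times, and these walks contain the required paths. Conversely, given such paths, send flow $1/m$ along each lift of each path. Each source used then sends one unit, and each node carries at most one unit. An integral flow of the same value gives the disjoint paths. ∎

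### B. Eigenvalues and eigenvectors

The next two proofs use a dimension count. Suppose that each exceptional parameter vector satisfies $q+1$ affine equations in disjoint groups of parameters, none of which reads $0=0$. Suppose also that the coefficients depend algebraically on auxiliary data ranging over a constructible set of dimension at most $q$. For fixed data, the solution set is empty or has codimension $q+1$. By the theorem on the dimension of fibres [14], the exceptional parameters then lie in a proper algebraic subset.

**Lemma 3.** Fix finitely many complex numbers $\zeta\ne1$. For almost all admissible weights:

1. $\bar W$ is invertible and diagonalizable. Its eigenspace for the eigenvalue one is spanned by the vectors $\pi_r(\cdot,0)$, and all its other eigenvalues are simple.
2. No ratio of two eigenvalues of $\bar W$ equals one of the numbers $\zeta$.
3. If $v_0$ is an eigenvector of $\bar W$ with eigenvalue $\mu\ne1$, and $v_{k+1}=W_kv_k$, then the support $\{(i,k):v_k(i)\neq0\}$ is closed in $\widehat{\mathcal G}_\beta$.

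*Proof.* (1) By (2), $\det(\lambda I-\bar W)=(\lambda-1)^sg(\lambda)$, where $g$ is monic and its coefficients are polynomials in the weights. In the union of the digraphs $\mathcal G_\beta(k)$, choose a spanning forest of out-trees with one root in each source. Let each non-root agent $i$ give weight $\theta_i\in(0,1)$ to its parent at one time when that link is present. Take the $\theta_i$ distinct, and set all other off-diagonal weights to zero.

The $W_k$ are now simultaneously triangular, and the roots of $g$ are the numbers $1-\theta_i$. Hence $g(0)$, $g(1)$ and the discriminant of $g$ are nonzero polynomials in the weights. This proves (1).

(2) The polynomial $\det(\bar W\otimes I-\zeta I\otimes\bar W)$ is nonzero when every $W_k=I$.

(3) Consider $\mu\notin\{0,1\}$ and a nonzero sequence with $v_{k+\tau}=\mu v_k$. Each node $(i,k+1)$ imposes one affine equation on its own row of weights:
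$$\sum_{j\neq i}w_{ij}(k)\,\big(v_k(j)-v_k(i)\big)=v_{k+1}(i)-v_k(i).$$
Call the node *idle* if this equation reads $0=0$, i.e., if its value equals the value at each of its in-neighbors, including $(i,k)$. Otherwise call it *active*. There are finitely many choices for the support $Y$ and for the set of active nodes. Fix one, and let $q$ be the number of active nodes in $Y$.

An idle node $(i,k+1)\in Y$ copies the value of $(i,k)$, which then also lies in $Y$. Since $\mu\ne1$, this cannot happen $\tau$ times in a row. Hence $v$ is determined by $\mu$ and by its values at the $q$ active nodes of $Y$. After one of these values is normalized, the data $(\mu,v)$ range over a set of dimension at most $q$.

If $Y$ is not closed, some node outside $Y$ has an in-neighbor in $Y$. That node is active too. The weights then satisfy $q+1$ equations of the required kind, and the dimension count applies. ∎

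**Lemma 4.** For almost all values of $A_k$ and $H_{i,k}$, every nonzero eigenvalue of $\bar A$ is simple. If $z$ is a corresponding eigenvector, then the support $Y$ of the sequence $\Phi_kz$ is closed in $\widehat{\mathcal G}_A$. Moreover, $C_{i,k}\Phi_kz\neq0$ exactly when agent $i$ holds, at time $k$, a state $j$ with $(j,k)\in Y$.

*Proof.* Let $\mathcal A$ be the block-cyclic matrix with blocks $A_k$. Its digraph is $\widehat{\mathcal G}_A$, and $\det(\lambda I-\mathcal A)=\det(\lambda^\tau I-\bar A)$. Let $\nu$ be the largest number of nodes covered by disjoint cycles. The cycle expansion of the determinant gives $\det(\lambda I-\mathcal A)=\lambda^{n\tau-\nu}g(\lambda)$, with $g$ monic.

Keep only the entries on one cycle family that covers $\nu$ nodes. Then $g$ is a product of factors $\lambda^l-c$ with independent constants $c$, so its roots can be made distinct and nonzero. They are therefore distinct and nonzero for almost all values. This proves simplicity.

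Now fix $Y$. An eigenvalue $a\ne0$ and a normalized sequence $x_{k+\tau}=ax_k$ with support $Y$ depend on $|Y|$ parameters. Each node of $Y$ imposes an affine equation, with nonzero right-hand side, on its own row of some $A_k$. If $Y$ is not closed, a node outside $Y$ imposes one more nontrivial equation. So does any measurement row that has a free entry on $Y$ and yet annihilates $x_k$. The dimension count excludes both cases. ∎

## IV. Distributed observability of a given system

In this section, $A_k$ and $H_{i,k}$ are arbitrary real matrices of period $\tau$. For a nonzero eigenvalue $a$ of $\bar A$, let $E_a$ be its complex eigenspace. For a node $p=(i,k)$ with $0\le k<\tau$, put $M_p=C_{i,k}\Phi_k$.

### A. An exact test

**Theorem 1.** The following conditions are together necessary for distributed observability for all admissible weights, and sufficient for almost all admissible weights.

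- **(N1)** $\ker A_k\cap\ker C_{i,k}=\{0\}$ for all $i$ and $k$.
- **(N2)** For each $a\neq0$ and each sink, no nonzero $z\in E_a$ satisfies $M_pz=0$ at all nodes $p$ of that sink.
- **(N3)** For each $a\neq0$, the only $z_1,\dots,z_s\in E_a$ with $\sum_r\pi_r(p)M_pz_r=0$ at all nodes $p$ are $z_1=\dots=z_s=0$.

Only (N3) involves the weights. It holds either for almost all weights or for none.

*Proof.* The last statement holds because (N3) asks that finitely many matrices, rational in the weights, have full column rank. We may work with complex solutions of (1), since their real and imaginary parts are again solutions.

*Necessity.* If $x\ne0$ violates (N1), then $\xi_k=e_i\otimes x$ has zero output and $\xi_{k+1}=0$. If $z$ violates (N2), start from $\xi_0=e_i\otimes z$, with agent $i$ in the sink. This solution stays supported in the sink and has zero output. If $z_1,\dots,z_s$ violate (N3), then by (2),
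$$\xi_k=\sum_r\pi_r(\cdot,k)\otimes\Phi_kz_r$$
is a nonzero solution with zero output.

*Sufficiency.* Take weights that satisfy (N3) and Lemma 3, where $\zeta$ ranges over the ratios of distinct nonzero eigenvalues of $\bar A$. Let $\mathcal U_k$ be the unobservable subspace at time $k$. It is periodic in $k$, and $W_k\otimes A_k$ maps it into $\mathcal U_{k+1}$.

Since $W_k$ is invertible, $\ker(W_k\otimes A_k)=\mathbb C^N\otimes\ker A_k$. By (N1), this kernel meets $\ker D_k$ trivially, so each of these maps is injective. If some $\mathcal U_k$ is nonzero, it follows that $\mathcal U_0$ contains an eigenvector $\xi_0$ of $\bar W\otimes\bar A$ with an eigenvalue $\lambda\ne0$.

Because $\bar W$ is diagonalizable, the eigenspace for $\lambda$ is
$$\bigoplus_{\mu a=\lambda}\ker(\bar W-\mu I)\otimes E_a .$$
By Lemma 3(2), this sum has a single term. If $\mu=1$, then $\xi_0=\sum_r\pi_r(\cdot,0)\otimes z_r$, which contradicts (N3). If $\mu\ne1$, then $\xi_0=v_0\otimes z$. By Lemma 3(3), the support of $v_{k+1}=W_kv_k$ contains a sink. Zero output forces $M_pz=0$ on that sink, which contradicts (N2). ∎

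### B. A threshold in the number of sources

*Edmonds' problem* [15] is to decide, for rational square matrices $B_1,\dots,B_m$, whether $\det\sum_jt_jB_j$ is a nonzero polynomial in $t_1,\dots,t_m$. A deterministic polynomial-time algorithm for it would imply circuit lower bounds [16], and we know of none.

**Theorem 2.** Let $A$, $H_i$ and both networks be time-invariant, and let the weights have period $\tau$.

- (a) Suppose that $s\le\tau$ and that distinct eigenvalues of $A$ have distinct $\tau$-th powers. Then some (equivalently, almost all) weights achieve distributed observability if and only if $\ker A\cap\ker C_i=\{0\}$ for every agent $i$ and $(A,C_K)$ is observable for every sink $K$. Here $C_K$ stacks the $C_i$ with $i\in K$.
- (b) For each fixed $\tau$, Edmonds' problem reduces in polynomial time to deciding whether such weights exist. This holds even for instances with $s=\tau+1$ and $A=I$ that satisfy both rank tests in (a).

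*Proof.* (a) Let $b\neq0$ be an eigenvalue of $A$. In the factorization $A^\tau-b^\tau I=\prod_{\omega^\tau=1}(A-\omega bI)$, all factors with $\omega\neq1$ are invertible. Hence $E_{b^\tau}=\ker(A-bI)$, and $M_{(i,k)}z=b^kC_iz$ on this space. By the PBH test, the stated conditions are equivalent to (N1) and (N2). It remains to derive (N3).

Fix an agent $i$, and let $R$ be the set of sources that reach it. Since $|R|\le\tau$, Lemma 2 gives $\ell(\{i\}\times\mathbb Z_\tau)=|R|$. The functions $\pi_r$ with $r\notin R$ vanish on these nodes. By Lemma 1, the matrix $[\pi_r(i,k)]_{k\in\mathbb Z_\tau,\ r\in R}$ has full column rank for almost all weights.

The equations in (N3) thus give $C_iz_r=0$ whenever source $r$ reaches agent $i$. Each source reaches some sink $K$, so $C_Kz_r=0$, and therefore $z_r=0$.

(b) Let the $B_j$ have order $q$, and assume without loss of generality that $m\ge2$. Take $A=I_{mq}$, write the state in blocks $x^1,\dots,x^m$, and use no $\alpha$-links. The $\beta$-network has agents $\rho_0,\dots,\rho_\tau$ without incoming links, and agents $1,\dots,m$ on a directed cycle. Each agent on the cycle receives a link from every $\rho_r$. The measurements are as follows:

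- agent $j$ on the cycle measures $x^j$;
- agent $\rho_0$ measures all differences $x^j-x^{j+1}$, $j<m$;
- agent $\rho_1$ measures $\sum_jB_jx^j$;
- the other agents measure nothing.

The cycle is the only sink, so (N1) and (N2) hold. The equations in (N3) are
$$z_0=(u,\dots,u)\ \text{ for some }u,\qquad \sum_jB_jz_1^j=0,\qquad \sum_{r=0}^\tau\pi_r(j,k)\,z_r^j=0\quad\text{for all }j,k. \tag{3}$$

Consider the following special weights. At one time, agent $j$ averages $\rho_0$ and $\rho_1$ with weights $\theta_j$ and $1-\theta_j$, where $0<\theta_j<1$. At the other $\tau-1$ times, it copies $\rho_2,\dots,\rho_\tau$ in turn. Then the square matrix $[\pi_r(j,k)]_{k\in\mathbb Z_\tau,\ 1\le r\le\tau}$ is invertible, so it is invertible for almost all weights.

For such weights, the last group of equations in (3) says that $z_r^j=t_{jr}u$ for $r\geq1$, where the $t_{jr}$ are rational functions of the weights. Thus (N3) holds exactly when $\sum_jt_{j1}B_j$ is nonsingular. At the special weights, $t_{j1}=-\theta_j/(1-\theta_j)$, and these values fill an open subset of $\mathbb R^m$. Hence $\det\sum_jt_{j1}B_j$ is a nonzero rational function if and only if $\det\sum_jt_jB_j$ is a nonzero polynomial. Theorem 1 completes the proof. ∎

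## V. Recovering observability from the social digraph

For generic values, the eigenspaces $E_a$ are one-dimensional, and (N3) becomes a condition on paths. This gives the main result.

**Theorem 3.** Let the zero patterns of $A_k,H_{i,k}$ and the digraphs $\mathcal G_\alpha(k),\mathcal G_\beta(k)$ be arbitrary, with period $\tau\geq1$. The following are equivalent.

- (a) The system is distributedly observable for some admissible weights of period $\tau$ and some values of $A_k,H_{i,k}$, which need not be periodic.
- (b) The system is distributedly observable for almost all values and admissible weights of period $\tau$.
- (c) The following three conditions hold:
  - **(i) Matching:** $[A_k^\top\ C_{i,k}^\top]^\top$ has $S$-rank $n$ for every agent $i$ and every time $k$.
  - **(ii) Accessibility:** for every parent SCC $P$, the set $\mathcal S_P$ meets every sink of $\widehat{\mathcal G}_\beta$.
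  - **(iii) Linking:** for every parent SCC $P$, there are $s$ node-disjoint paths in $\widehat{\mathcal G}_\beta$, one from each source, that end in $\mathcal S_P$.

*Proof.* Clearly (b) implies (a).

*(a) implies (c).* If (i) fails, then for all values some $x\neq0$ satisfies $A_kx=0$ and $C_{i,k}x=0$. The solution started from $e_i\otimes x$ at time $k$ has zero output.

Next fix a parent SCC $P$ and a node $(j,k_0)\in P$. Let $x_{k_0}=e_j$ and $x_{k+1}=A_kx_k$. Since $P$ is closed, this sequence is supported in $P$. Hence $C_{i,k}x_k=0$ whenever $(i,k)\notin\mathcal S_P$. Suppose that a sequence $v_{k+1}=W_kv_k$ vanishes on $\mathcal S_P$ and has $v_{k_0}\ne0$. Then $v_k\otimes x_k$ is a nonzero solution of (1) with zero output.

If (ii) fails, we obtain such a sequence by taking $v_{k_0}=e_i$, with agent $i$ in a sink that misses $\mathcal S_P$. If (iii) fails, Lemma 1 gives $c\ne0$ with $\Pi_{\mathcal S_P}c=0$, and we take $v_k=\sum_rc_r\pi_r(\cdot,k)$.

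*(c) implies (b).* Fix values for which Lemma 4 holds and the matrices in (i) have rank $n$. Then (N1) holds. Let $a\neq0$ be an eigenvalue of $\bar A$. By Lemma 4, $E_a$ is spanned by one vector $z$, and the support of $\Phi_kz$ contains a parent SCC $P$. The same lemma gives $M_pz\neq0$ for all $p\in\mathcal S_P$. So (ii) implies (N2).

In (N3), write $z_r=c_rz$. The equations at the nodes of $\mathcal S_P$ give $\Pi_{\mathcal S_P}c=0$. By (iii) and Lemma 1, this forces $c=0$ for almost all weights. Theorem 1 now provides one distributedly observable choice of parameters, and (b) follows. ∎

Condition (c) is checked with $N\tau$ bipartite matchings, two SCC decompositions, and one maximum flow per parent SCC. This takes time polynomial in $n$, $N$, $\tau$ and the number of measurements.

**Remark 1.** Given (i), only matched parent SCCs need to be tested. If $P$ is unmatched, its block of $\mathcal A$ is singular for all values. Since $P$ is closed, some $A_k$ then has a kernel vector supported in $P$. Taking generic values, (i) gives $\mathcal V\times\{k\}\subseteq\mathcal S_P$. This set meets every source and every sink, so (ii) and (iii) hold for $P$.

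**Longer periods**: The next two results show how varying the weights relaxes the linking condition.

**Corollary 1.** Let the structure have period $\tau$, and allow the values and admissible weights to vary arbitrarily in time. Then distributed observability is achievable if and only if (i) and (ii) hold. In that case it holds for almost all parameters of period $m\tau$, for any prime $m>\max(n,s)$.

*Proof.* The necessity of (i) and (ii) was proved without using periodicity of the weights. Conversely, we verify (c) for period $m\tau$. Condition (i) is unchanged. A parent SCC $P'$ for period $m\tau$ projects onto a parent SCC $P$ for period $\tau$. If $P$ has no cycle, then $P'$ is unmatched, and Remark 1 applies.

Otherwise $P$ contains a simple cycle of length $c\tau$, with $1\le c\le n$. Since $c$ is coprime to $m$, the preimage of this cycle is a single cycle. Hence the preimage of $P$ is strongly connected and equals $P'$. Thus $\mathcal S_{P'}$ is the preimage of $\mathcal S_P$, and (ii) carries over. By (ii), each source has a path to $\mathcal S_P$. There are $s<m$ such paths, so Lemma 2 gives (iii). ∎

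**Corollary 2.** Let the whole structure be fixed, and let every state have a self-loop. For almost all constant $A,H_i$, weights of period $\tau$ can achieve distributed observability if and only if the following hold for every parent SCC $P$:

- the agents holding a state of $P$ meet every sink; and
- they can be reached by $s$ paths, one from each source, with no agent on more than $\tau$ of the paths.

*Proof.* Condition (i) is automatic, and the unrolled parent SCCs are the sets $P\times\mathbb Z_\tau$. By Lemma 2, the stated conditions are (ii) and (iii). Theorem 3 therefore gives necessity.

For sufficiency, let $\omega\ne1$ be a $\tau$-th root of unity. The polynomial $\det(A\otimes I-\omega I\otimes A)$ is nonzero at $A=I$. So for almost all $A$, the eigenspaces of $A^\tau$ are those of $A$, as in the proof of Theorem 2(a). Lemma 4, applied with period one, now supplies the properties of $E_a$ and $M_pz$ used to prove that (c) implies (b). That proof applies unchanged. ∎

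**Unobservable modes**: For $\tau=1$, we can also measure by how much (ii) and (iii) fail. For an SCC $Q$ of the social digraph, let $\nu_Q$ be the largest number of its states covered by disjoint cycles. Let $S_Q$ be the set of agents holding a state reachable from $Q$, including the states of $Q$. For a set $S$ of agents, let $u(S)$ be the number of agents with no path to $S$, and let $s(S)$ be the number of sources with a path to $S$.

**Proposition 1.** Let $\tau=1$. For almost all parameters, the number of nonzero unobservable eigenvalues of $(W\otimes A,D_H)$, counted with multiplicity, is
$$\sum_Q\nu_Q\,\big(u(S_Q)+s(S_Q)-\ell(S_Q)\big).$$

*Proof.* By the proof of Lemma 4, the diagonal block $Q$ contributes $\nu_Q$ simple nonzero eigenvalues of $A$. By block triangularity, a corresponding eigenvector $z$ vanishes outside the set reachable from $Q$, and it does not vanish identically on $Q$. Its support is closed, so it equals this set.

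Likewise, by Lemma 3, an SCC $K$ of the network contributes $|K|$ eigenvalues $\mu\ne1$ of $W$, or $|K|-1$ if $K$ is a source. Their eigenvectors are supported exactly on the set reachable from $K$.

By Lemma 3(1) and (2), the invertible part of $W\otimes A$ is diagonalizable, with eigenspaces $\ker(W-\mu I)\otimes z$. The unobservable subspace is invariant, so it splits along these eigenspaces. By Lemma 4, $v\otimes z$ is unobservable exactly when $v$ vanishes on $S_Q$. For each $z$, the eigenvalues $\mu\neq1$ thus contribute $u(S_Q)-(s-s(S_Q))$. By Lemma 1, the eigenvalue $\mu=1$ contributes $s-\ell(S_Q)$. Summing gives the formula. ∎

**Minimal observability**: On a prescribed network, distributed observability can require more sensors than centralized observability.

**Corollary 3.** Let $\tau=1$, let $A$ have full $S$-rank and $n_\beta$ parent SCCs, and let there be no $\alpha$-links. Suppose that $\mathcal G_\beta$ has $s$ sources and $t$ sinks. Let $\ell_0$ be the largest number of disjoint paths from distinct sources to distinct sinks. If an agent may carry several sensors, the least number of single-state sensors giving generic distributed observability is $n_\beta(s+t-\ell_0)$.

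*Proof.* Condition (i) is automatic, and each parent SCC $P$ needs its own sensors. The set $\mathcal S_P$ must contain the $s$ ends of the paths in (iii). These ends meet at most $\ell_0$ sinks, so (ii) requires at least $t-\ell_0$ further agents.

Conversely, take the ends of $\ell_0$ disjoint paths from distinct sources to distinct sinks. Add one agent from each unused source and one from each unused sink. The paths cannot enter an unused source, so this set satisfies (ii) and (iii). ∎

## VI. Illustrations

In (a)–(c) below, the social digraph has two states with self-loops and an arc $x_1\to x_2$. It has no contraction, and its only parent SCC is $\{x_2\}$. There are three agents, with links $1\to3$ and $2\to3$. Each link carries both measurements and predictions, and $s=2$.

(a) *The condition of [1] is not sufficient.* Let agent 3 measure $x_2$, and let agents 1 and 2 measure $x_1$. Every agent has a path to agent 3, as [1, Theorem 5] requires. However, every admissible $W$ has the form
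$$W=\begin{bmatrix}1&0&0\\0&1&0\\p&q&1-p-q\end{bmatrix}.$$
For all values of $A$, the vector $(q,-p,0)^\top\otimes e_2$ is an unobservable eigenvector of $W\otimes A$. Here the linking condition fails. By Corollary 2, weights of period two restore generic observability.

(b) *The condition of [1] is not necessary.* Let agent 1 measure $x_2$, and let agents 2 and 3 measure $x_1$. Then $\mathcal S_P=\{1,3\}$. The trivial path at agent 1 and the path $2\to3$ are disjoint, so the system is generically distributedly observable. Yet agent 2 has neither a link from, nor a path to, the only agent that measures $x_2$.

(c) *The timing of the links matters.* Take the sensors of (a) and $\tau=2$. If both links are present only at even times, every path from a source to $\mathcal S_P$ passes through the node $(3,1)$, and (iii) fails. If the two links alternate, the paths $(1,0)\to(3,1)$ and $(2,1)\to(3,0)$ are disjoint, and (iii) holds. The two schedules have the same union digraph, so no condition on that digraph alone can be exact.

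| Example | $\tau$ | $\ell(\mathcal S_P)$ | Condition of [1] | Distributedly observable |
|---|---|---|---|---|
| (a) | 1 | 1 | holds | never |
| (b) | 1 | 2 | fails | generically |
| (c), simultaneous links | 2 | 1 | not applicable | never |
| (c), alternating links | 2 | 2 | not applicable | generically |

(d) *Measuring every contraction does not replace (i).* Take four states, self-loops at $x_1$ and $x_2$, and the arcs $x_3\to x_1$, $x_4\to x_1$ and $x_1\to x_2$. For the maximum matching formed by the self-loops, the contractions of [1] are $\{x_3,x_1,x_2\}$ and $\{x_4,x_1,x_2\}$. An agent holding $x_1$ and $x_2$ has a distinct measurement from each contraction. Nevertheless, the third and fourth columns of $[A^\top\ C_i^\top]^\top$ are proportional, so (i) fails.

## VII. Conclusions

For stochastic weights with positive self-weights, generic distributed observability over a fixed or periodically switching network is decided by three graph conditions: matching, accessibility and linking. The linking condition is absent from the earlier criterion. It comes from the unit row sums of the weights, and it can be dropped when the parameters may have a suitable longer period.

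For given time-invariant matrices on a fixed network, rank tests suffice if the number of sources does not exceed the period $\tau$ of the weights and distinct eigenvalues have distinct $\tau$-th powers. With one more source, the problem already contains Edmonds' problem. Networks without self-weights, and aperiodic switching of the topology, are not covered here.
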